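\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\re}{\mathbf R}
\newcommand{\range}{\operatorname{range}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Size Control for Large-Scale Linear Systems with Known Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fang, Santos, Shaikh, and Torgovitsky (2023) proposed a bootstrap test of whether a linear system with an estimated right-hand side can be solved in non-negative variables. Their main theorem states that the test controls size uniformly, even as the number of equations grows with the sample. This paper gives a short, self-contained proof of that theorem. A deterministic comparison of the statistic with its bootstrap counterpart removes the need to bound the critical value away from zero. Conditioning on the bootstrap weights then allows one Lindeberg bound to serve for both statistics, so that no coupling is constructed and no covariance matrix is estimated. The argument also dispenses with two of the original conditions, weakens the rate requirement, and covers every nominal level.
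\end{abstract}

\begin{center}
\textsc{Keywords:} linear programming, moment inequalities, exchangeable bootstrap, Lindeberg method, anti-concentration, uniform inference.
\end{center}

\section{Introduction}

Let $\{Z_i\}_{i=1}^n$ be independent draws from a distribution $P\in\mathbf P$, let $\beta(P)\in\re^p$ be a parameter that can be estimated from them, and let $A$ be a known $p\times d$ matrix. We are concerned with testing
\begin{equation}\label{eq:null}
H_0: P\in\mathbf P_0\equiv\{P\in\mathbf P:\beta(P)=Ax\text{ for some }x\geq 0\}
\end{equation}
when $p$ and $d$ may increase with $n$. \citet{FSST}, henceforth FSST, show that many problems in demand estimation, treatment effects, and discrete choice take this form, and they construct a test that is computed by linear programming. Their main result, Theorem 4.2, bounds the asymptotic size of the test by its nominal level uniformly over $\mathbf P_0$. Its proof draws on a distributional approximation, an auxiliary theorem, and thirteen lemmas.\footnote{Our numbering and our description of their proof refer to the arXiv version of September 2021.} We prove a somewhat stronger statement from five short lemmas.

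Two difficulties account for much of the original argument. The first is that the Gaussian approximation to the statistic can have an atom at zero, where a small error can change a probability by a large amount. FSST respond by proving that the critical value stays away from zero whenever the statistic is positive. We observe that the atom can be removed before any Gaussian approximation is made. The statistic lies within a \emph{multiplicative} error of the positive part of a maximum of affine functions with positive variances. It can exceed its non-negative bootstrap counterpart only when that maximum is positive, and then the positive part may be dropped. The remaining maximum has a bounded density under the Gaussian law.

The second difficulty is that, given the data, an exchangeable bootstrap sum has dependent terms. FSST pass to independent terms by a theorem of \citet{Hajek}, construct a conditional Gaussian coupling, and then replace the sample covariance matrix by its population value. We instead write the mean square of the bootstrap error as an expectation over two independent sets of weights, and condition on the weights. The terms are then independent, and their covariance already involves the population matrix. All that has to be estimated is the $2\times2$ Gram matrix of the weights.

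Several of our tools come from earlier work. From FSST we take the reduction to extreme points, the rescaling of the constraint sets, and the bound on the restricted estimator. The use of two replicates is due to \citet{Hoeffding}; see \citet{DD} and \citet{BK} for modern formulations. In the scalar case, \citet{AM} approach the weighted bootstrap through its unconditional law, and \citet{CMN} condition on the weights. Our Lindeberg bound is the smoothing argument behind Yurinskii's coupling \citep[Chapter 10]{Pollard}, a version of which FSST cite from \citet{BCCF}. Our density bound belongs to the line of work in \citet{CCK}, and its proof by integration by parts is that of \citet[Theorem 1]{CK}, written here for unequal variances. Our contribution lies in the two reductions above, which make these tools sufficient. Other tests for \eqref{eq:null} and its generalizations are studied by \citet{KS}, \citet{Bai}, and \citet{BM}. We know of no other proof of the theorem of FSST.

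Section \ref{sec:geo} records the geometry we need. Section \ref{sec:test} defines the test and states the assumptions and the theorem. All proofs are in the Appendix.

\section{Geometry of the Problem}\label{sec:geo}

We write $\|\cdot\|_q$ for the $\ell_q$ norm, $\|\cdot\|_{o,q}$ for the operator norm it induces, and $A^\dagger$ for the Moore--Penrose pseudoinverse of $A$. Define the polyhedral cone
$$K\equiv\{v\in\range A: A'v\leq 0\}.$$
Since $\ip{v}{Ax}=\ip{A'v}{x}$, we have
\begin{equation}\label{eq:sign}
\ip{v}{\beta(P)}\leq0\qquad\text{for all }v\in K\text{ and }P\in\mathbf P_0.
\end{equation}
This is the immediate half of the characterization in Theorem 3.1 of FSST, and the other half plays no role in size control. The cone $K$ contains no line, because the direction of such a line would lie both in the range of $A$ and in the null space of $A'$.

FSST index their inequalities by vectors $s\in\re^p$ with $A^\dagger s\leq0$. We use $v=(AA')^\dagger s$ instead. As $s$ varies over $\re^p$, $v$ varies over the range of $A$, and
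$$A^\dagger s=A'v,\qquad \ip{A^\dagger s}{x}=\ip{v}{Ax},\qquad \ip{A^\dagger s}{A^\dagger b}=\ip{v}{b}$$
for all $x\in\re^d$ and $b\in\re^p$. These identities turn their definitions into the ones below.

\section{The Test}\label{sec:test}

Vectors $y\in\re^{2p}$ are split into blocks $y^{\rm e},y^{\rm i}\in\re^p$, which correspond to the equality and inequality restrictions. We put $\ell_p\equiv\sqrt{\log(1+p)}$ and usually suppress the argument $P$. Any quantity may depend on $n$, except for the nominal level $\alpha$.

\subsection{The Statistic}

The inputs are an estimator $\hat\beta_n$ of $\beta$, a $p\times p$ matrix $\hat C_n$, and symmetric $p\times p$ matrices $\hat\Omega_n^{\rm e}$ and $\hat\Omega_n^{\rm i}$, all functions of the data. Set $\hat x_n^\star\equiv A^\dagger\hat C_n\hat\beta_n$ and
\begin{equation}\label{eq:V}
\hat V_n^{\rm e}\equiv\{v\in\re^p:\|\hat\Omega_n^{\rm e}v\|_1\leq1\},\qquad
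\hat V_n^{\rm i}\equiv\{v\in K:\|\hat\Omega_n^{\rm i}v\|_1\leq1\}.
\end{equation}
The statistic of FSST is
$$T_n\equiv\sqrt n\max\Big\{\sup_{v\in\hat V_n^{\rm e}}\ip{v}{\hat\beta_n-A\hat x_n^\star},\ \sup_{v\in\hat V_n^{\rm i}}\ip{v}{A\hat x_n^\star}\Big\}.$$
Its sampling error enters through the vector $Y_n\in\re^{2p}$ with blocks
$$Y_n^{\rm e}\equiv(I_p-AA^\dagger\hat C_n)\sqrt n(\hat\beta_n-\beta),\qquad
Y_n^{\rm i}\equiv AA^\dagger\hat C_n\sqrt n(\hat\beta_n-\beta).$$

\subsection{The Gaussian Approximation}

The next four assumptions are Assumptions 4.1--4.4 of FSST in block notation. In all assumptions, bounds, stochastic orders, and limits of probabilities are uniform in $P\in\mathbf P$, and $a_n$ is a deterministic sequence. Let $\hat\Omega_n\equiv\operatorname{diag}(\hat\Omega_n^{\rm e},\hat\Omega_n^{\rm i})$.

\begin{assumption}\label{as:omega}
There is a symmetric matrix $\Omega=\operatorname{diag}(\Omega^{\rm e}(P),\Omega^{\rm i}(P))$ such that:
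(i) $\epsilon_n\equiv\|\Omega^\dagger(\hat\Omega_n-\Omega)\|_{o,\infty}=O_P(a_n/\ell_p)$;
(ii) $P(\range\hat\Omega_n=\range\Omega)\to1$.
\end{assumption}

\begin{assumption}\label{as:linear}
(i) The $Z_i$ are i.i.d.\ with law $P$;
(ii) $\hat C_n\beta=\beta$ when $P\in\mathbf P_0$;
(iii) For some function $\psi(\cdot,P)$ with values in $\re^{2p}$,
$$\|\Omega^\dagger Y_n-S_n\|_\infty=O_P(a_n),\quad\text{where }S_n\equiv\frac1{\sqrt n}\sum_{i=1}^n\varphi_i\text{ and }\varphi_i\equiv\Omega^\dagger\psi(Z_i,P).$$
\end{assumption}

Let $\Sigma\equiv E_P[\psi\psi']$ have diagonal blocks $\Sigma^{\rm e}$ and $\Sigma^{\rm i}$. Define $\Lambda\equiv\Omega^\dagger\Sigma\Omega^\dagger$ and $\mathcal R\equiv\range\Sigma^{\rm e}\times\range\Sigma^{\rm i}$.

\begin{assumption}\label{as:moments}
(i) $E_P[\psi]=0$;
(ii) The two diagonal blocks of $\Lambda$ have eigenvalues bounded in $n$;
(iii) $E_P\|\varphi_1\|_\infty^3\leq M_n^3$ for some $M_n\in[1,\infty)$.
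\end{assumption}

\begin{assumption}\label{as:range}
(i) $\psi(Z_1,P)\in\range\Omega$ almost surely;
(ii) $P(Y_n\in\mathcal R)\to1$.
\end{assumption}

Let $V^{\rm e}$ and $V^{\rm i}$ be the sets in \eqref{eq:V} with $\Omega$ in place of $\hat\Omega_n$, and put
$$L(y)\equiv\max\Big\{\sup_{v\in V^{\rm e}}\ip{v}{y^{\rm e}},\ \sup_{v\in V^{\rm i}}\ip{v}{y^{\rm i}+\sqrt n\beta}\Big\}.$$
We write $L_0$ for this function with $\beta$ replaced by zero, and $\hat L_n$ for $L$ computed over $\hat V_n^{\rm e}$ and $\hat V_n^{\rm i}$. For $P\in\mathbf P_0$ we have $AA^\dagger\hat C_n\beta=\beta$, and therefore
\begin{equation}\label{eq:TL}
Y_n^{\rm i}=\sqrt n(A\hat x_n^\star-\beta)\qquad\text{and}\qquad T_n=\hat L_n(Y_n).
\end{equation}

The set $\Omega^{\rm e}V^{\rm e}$ is a section of the $\ell_1$ ball by a subspace, and $V^{\rm i}\subseteq K$. Both are thus polyhedra that contain zero and no line. To their extreme points we attach a finite family of pairs $\{(u_k,\mu_k)\}_{k\in\mathcal I}$ in $\re^{2p}\times\re$:
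\begin{align*}
u_k&=(s,0),&\mu_k&=0&&\text{for each extreme point $s$ of }\Omega^{\rm e}V^{\rm e},\\
u_k&=(0,\Omega^{\rm i}v),&\mu_k&=\sqrt n\ip{v}{\beta}&&\text{for each extreme point $v$ of }V^{\rm i}.
\end{align*}
Note that $\|u_k\|_1\leq1$, and that $\mu_k\leq0$ for $P\in\mathbf P_0$ by \eqref{eq:sign}. Set $\sigma_k\equiv(u_k'\Lambda u_k)^{1/2}$ and $\mathcal I_+\equiv\{k\in\mathcal I:\sigma_k>0\}$. With the convention $\max\emptyset=-\infty$, define
$$h(x)\equiv\max_{k\in\mathcal I_+}\{\ip{u_k}{x}+\mu_k\},\qquad h_0(x)\equiv\max_{k\in\mathcal I_+}\ip{u_k}{x}.$$
Our first lemma shows that the extreme points with zero variance do no more than truncate these functions at zero.

\begin{lemma}\label{lm:vertex}
Let Assumptions \ref{as:omega}--\ref{as:range} hold and $P\in\mathbf P_0$. For every $y\in\mathcal R$,
$$L(y)=0\vee h(\Omega^\dagger y)\qquad\text{and}\qquad L_0(y)=0\vee h_0(\Omega^\dagger y).$$
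\end{lemma}

Let $\mathbb G\sim N(0,\Sigma)$ and $G\equiv\Omega^\dagger\mathbb G\sim N(0,\Lambda)$. Whereas $L(\mathbb G)$ may have an atom at zero, we will see that $h(G)$ has a density whenever $\mathcal I_+\neq\emptyset$. That density is at most
$$\kappa(P)\equiv\frac{{\rm m}(P)+\bar\sigma(P)}{\underline\sigma^2(P)},$$
where ${\rm m}(P)$ is a median of $L_0(\mathbb G)$, $\bar\sigma(P)\equiv\max_{k\in\mathcal I}\sigma_k$, and $\underline\sigma(P)\equiv\min_{k\in\mathcal I_+}\sigma_k$. These are the quantities denoted by the same symbols in FSST. If $\mathcal I_+=\emptyset$, then $\underline\sigma(P)=\infty$ and $\kappa(P)=0$.

\subsection{The Critical Value}

Let $\mathcal B$ be the set of vectors $Ax$, $x\geq0$, that agree with $\beta$ in the coordinates whose values are known under the null hypothesis. We use only that $\beta(P)\in\mathcal B$ for $P\in\mathbf P_0$. The restricted estimator is
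$$\hat\beta_n^{\rm r}\in\arg\min_{b\in\mathcal B}\ \sup_{v\in\hat V_n^{\rm i}}|\ip{v}{A\hat x_n^\star-b}|.$$
Given $\lambda_n\in[0,1]$ and a bootstrap version $\hat{\mathbb G}_n$ of $Y_n$, define
$$T_n^*\equiv\max\Big\{\sup_{v\in\hat V_n^{\rm e}}\ip{v}{\hat{\mathbb G}_n^{\rm e}},\ \sup_{v\in\hat V_n^{\rm i}}\ip{v}{\hat{\mathbb G}_n^{\rm i}+\lambda_n\sqrt n\hat\beta_n^{\rm r}}\Big\}.$$
With $P^*$ and $E^*$ denoting probability and expectation given $\{Z_i\}_{i=1}^n$, the critical value and the test are
$$\hat c_n(1-\alpha)\equiv\inf\{t:P^*(T_n^*\leq t)\geq1-\alpha\},\qquad\phi_n\equiv1\{T_n>\hat c_n(1-\alpha)\}.$$
Our last assumption consists of parts (i), (iii), and (v) of Assumption 4.5 in FSST.

\begin{assumption}\label{as:boot}
(i) For some exchangeable weights $\{W_{i,n}\}_{i=1}^n$ that are independent of the data and have average $\bar W_n$,
$$\|\Omega^\dagger\hat{\mathbb G}_n-S_n^*\|_\infty=O_P(a_n),\quad\text{where }S_n^*\equiv\sum_{i=1}^nw_i\varphi_i\text{ and }w_i\equiv\frac{W_{i,n}-\bar W_n}{\sqrt n};$$
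(ii) $\|w\|_2^2=1+O_P(n^{-1/2})$ and $\sup_nE|W_{1,n}|^3<\infty$;
(iii) $P(\hat{\mathbb G}_n\in\mathcal R)\to1$.
\end{assumption}

The theorem involves the rates
$$\rho_n\equiv M_n\Big(\frac{p^2\log^5(1+p)}{n}\Big)^{1/6},\qquad r_n\equiv\rho_n+a_n,\qquad\zeta_n\equiv r_n\vee\lambda_n\ell_p.$$

\begin{theorem}\label{th:size}
Suppose Assumptions \ref{as:omega}--\ref{as:boot} hold, $\alpha\in(0,1)$, and $\lambda_n\in[0,1]$. If $\zeta_n\to0$ and $\zeta_n\sup_{P\in\mathbf P_0}\kappa(P)\to0$, then
$$\limsup_{n\to\infty}\ \sup_{P\in\mathbf P_0}E_P[\phi_n]\leq\alpha.$$
\end{theorem}

Theorem \ref{th:size} contains Theorem 4.2 of FSST. They impose both rate conditions on the larger sequence $\xi_n=\zeta_n\vee b_n$, where $b_n$ is the error of their bootstrap coupling. They also require $\alpha<1/2$, sub-exponential weights (their Assumption 4.5(ii)), and a bound $M_{q,\Psi^2}$ on the $L^q$ norm of $\|\varphi_1\|_\infty^2$ (their Assumption 4.5(iv)).

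\begin{remark}
Removing $b_n$ matters when tails are heavy. One of its terms is $(p\log^3(1+p)\,n^{1/q-1}M_{q,\Psi^2})^{1/4}$. If $\|\varphi_1\|_\infty$ has no finite moment beyond the third, then $q\leq3/2$. With moment bounds of order one, $b_n\to0$ then forces $p^3/n\to0$, while $\rho_n\to0$ asks only that $p^2\log^5(1+p)/n\to0$. In both theorems the condition involving $\kappa(P)$ may restrict $p$ further.
\end{remark}

\section*{Appendix}

\setcounter{equation}{0}\setcounter{lemma}{0}\setcounter{remark}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\theremark}{A.\arabic{remark}}

We prove Lemma \ref{lm:vertex} and Theorem \ref{th:size} first, and then four auxiliary lemmas. Lipschitz constants refer to $\|\cdot\|_\infty$ unless another norm is named, and $\lesssim$ hides constants that do not depend on $n$ or $P$. We rely on three textbook facts.

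\begin{itemize}
\item[(F1)] A linear function that is bounded above on a nonempty polyhedron containing no line attains its supremum at one of the finitely many extreme points \citep[Corollary 32.3.4]{Rock}.
\item[(F2)] A centered Gaussian vector $U\in\re^D$ satisfies $(E\|U\|_\infty^3)^{1/3}\lesssim\ell_D\max_l(EU_l^2)^{1/2}$ \citep[Section 2.2]{VW}. In particular, Assumption \ref{as:moments}(ii) gives $E\|G\|_\infty\lesssim\ell_p$.
\item[(F3)] If $\mathcal N$ is a standard normal vector and $f$ is $c$-Lipschitz for $\|\cdot\|_2$, then $\operatorname{Var}f(\mathcal N)\leq c^2$. This is the Gaussian Poincar\'e inequality \citep[Section 3.7]{BLM}.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lm:vertex}]
Assumption \ref{as:range}(i) gives $\mathcal R\subseteq\range\Omega$. Hence
\begin{equation}\label{eq:dual}
\ip{v}{y^{\rm j}}=\ip{\Omega^{\rm j}v}{(\Omega^{\rm j})^\dagger y^{\rm j}}\qquad\text{for }y\in\mathcal R,\ v\in\re^p,\ {\rm j}\in\{{\rm e},{\rm i}\}.
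\end{equation}
By H\"older's inequality and \eqref{eq:sign}, both suprema in $L(y)$ are finite. Applying (F1) to $\Omega^{\rm e}V^{\rm e}$ and $V^{\rm i}$ yields
$$L(y)=\max_{k\in\mathcal I}\{\ip{u_k}{\Omega^\dagger y}+\mu_k\}.$$
Each vector $\Omega^\dagger u_k$ vanishes outside one block $\rm j$. If $\sigma_k=0$, that block lies in the null space of $\Sigma^{\rm j}$ and is orthogonal to $y^{\rm j}$, so the $k$th term equals $\mu_k\leq0$. Since $v=0$ is feasible, we also have $L(y)\geq0$, and the first identity follows. The same argument with $\beta$ replaced by zero gives the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:size}]
It suffices to bound the rejection probability along an arbitrary sequence $P=P_n\in\mathbf P_0$. Put $X_n\equiv\Omega^\dagger Y_n$ and $X_n^*\equiv\Omega^\dagger\hat{\mathbb G}_n$. Since $a_n\to0$, the assumptions imply that the event
\begin{equation}\label{eq:event}
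\mathcal A_n\equiv\{\range\hat\Omega_n=\range\Omega,\ \epsilon_n\leq1/2,\ Y_n\in\mathcal R,\ \hat{\mathbb G}_n\in\mathcal R\}
\end{equation}
has probability tending to one. By the definition of the critical value,
\begin{equation}\label{eq:reject}
\phi_n=1\quad\Longrightarrow\quad P^*(T_n^*<T_n)\geq1-\alpha.
\end{equation}
If $\mathcal I_+=\emptyset$, then Lemma \ref{lm:compare} rules out $T_n^*<T_n$ on $\mathcal A_n$, so \eqref{eq:reject} and Markov's inequality give $E_P[\phi_n]\leq P(\mathcal A_n^c)/(1-\alpha)$. We may thus restrict attention to those $n$ for which $\mathcal I_+\neq\emptyset$. Then $h$ is 1-Lipschitz and $\kappa>0$. The sequence $\delta_n\equiv\sqrt{\zeta_n/\kappa}$ satisfies $\zeta_n/\delta_n\to0$ and $\kappa\delta_n\to0$.

\smallskip\noindent\underline{Step 1:} (Approximation). Lemma \ref{lm:lindeberg}, applied to $U_i=\varphi_i/\sqrt n$, gives
\begin{equation}\label{eq:clt}
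|Ef(S_n)-Ef(G)|\lesssim\rho_n\qquad\text{for all 1-Lipschitz }f.
\end{equation}
By Lemma \ref{lm:density}, the distribution function $F_n$ of $h(G)$ is $\kappa$-Lipschitz. For $t\in\re$, the function $f_t\equiv0\vee\{1\wedge(1-(h-t)/\delta_n)\}$ is $\delta_n^{-1}$-Lipschitz, and
$$1\{h\leq t-\delta_n\}\leq f_{t-\delta_n}\leq1\{h\leq t\}\leq f_t\leq1\{h\leq t+\delta_n\}.$$
Thus $Ef_{t-\delta_n}(G)$ and $Ef_t(G)$ are both within $\kappa\delta_n$ of $F_n(t)$. Applying \eqref{eq:clt} and Lemma \ref{lm:boot} to these two functions shows that, for any real sequence $t_n$,
\begin{equation}\label{eq:cdf}
P(h(S_n)\leq t_n)=F_n(t_n)+o(1),\qquad P^*(h(S_n^*)\leq t_n)=F_n(t_n)+o_P(1).
\end{equation}

\smallskip\noindent\underline{Step 2:} (Comparison). Taking $f=\|\cdot\|_\infty$ in \eqref{eq:clt} gives $E\|S_n\|_\infty\lesssim\ell_p$, and so $\|X_n\|_\infty=O_P(\ell_p)$. By Lemma \ref{lm:compare}, on $\mathcal A_n\cap\{T_n^*<T_n\}$ we have
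$$h(S_n^*)-h(S_n)\leq(4\epsilon_n+6\lambda_n)\|X_n\|_\infty+\|X_n-S_n\|_\infty+\|X_n^*-S_n^*\|_\infty.$$
The right side is $O_P(\zeta_n)=o_P(\delta_n)$. Hence the event
$$\mathcal D_n\equiv\{T_n^*<T_n\text{ and }h(S_n^*)>h(S_n)+\delta_n\}$$
has probability tending to zero, and $P^*(\mathcal D_n)=o_P(1)$ by Markov's inequality.

\smallskip\noindent\underline{Step 3:} (Conclusion). Fix $\eta\in(0,1-\alpha)$ and choose $t_n$ with $F_n(t_n)=\eta$. If $\phi_n=1$ and $h(S_n)\leq t_n$, then \eqref{eq:reject} implies
$$1-\alpha\leq P^*(h(S_n^*)\leq t_n+\delta_n)+P^*(\mathcal D_n).$$
By \eqref{eq:cdf} and Step 2, the right side is $\eta+o_P(1)$, so this inequality holds with probability tending to zero. Therefore
$$E_P[\phi_n]\leq P(h(S_n)>t_n)+o(1)=1-\eta+o(1).$$
Letting $\eta\uparrow1-\alpha$ completes the proof.
\end{proof}

\begin{lemma}\label{lm:compare}
Let Assumptions \ref{as:omega}--\ref{as:range} hold and $P\in\mathbf P_0$. On the event $\mathcal A_n$ in \eqref{eq:event}, the inequality $T_n^*<T_n$ implies that $\mathcal I_+\neq\emptyset$ and
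$$h(X_n^*)\leq h(X_n)+(4\epsilon_n+6\lambda_n)\|X_n\|_\infty.$$
\end{lemma}

\begin{proof}
The matrices $\hat\Omega_n$ and $\Omega$ are symmetric with a common range, so $\hat\Omega_n-\Omega=(\hat\Omega_n-\Omega)\Omega^\dagger\Omega$. By transposition, $\|(\hat\Omega_n-\Omega)\Omega^\dagger\|_{o,1}=\epsilon_n$. Thus $\|(\hat\Omega_n-\Omega)v\|_1\leq\epsilon_n\|\Omega v\|_1$ for all $v$, which gives
\begin{equation}\label{eq:sandwich}
(1-\epsilon_n)\hat V_n^{\rm j}\subseteq V^{\rm j}\subseteq(1+\epsilon_n)\hat V_n^{\rm j}\quad\text{and}\quad(1-\epsilon_n)\hat L_n\leq L\leq(1+\epsilon_n)\hat L_n.
\end{equation}
Because $\beta\in\mathcal B$, the definition of $\hat\beta_n^{\rm r}$, the triangle inequality, and \eqref{eq:TL} yield
$$\sqrt n\sup_{v\in\hat V_n^{\rm i}}|\ip{v}{\hat\beta_n^{\rm r}-\beta}|\leq2\sup_{v\in\hat V_n^{\rm i}}|\ip{v}{Y_n^{\rm i}}|\leq4\|X_n\|_\infty,$$
where the last step uses $\hat V_n^{\rm i}\subseteq2V^{\rm i}$ and \eqref{eq:dual}. By \eqref{eq:sign}, $\ip{v}{\beta}\leq\lambda_n\ip{v}{\beta}$ on $K$. Together these bounds show that
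\begin{equation}\label{eq:bootlower}
\hat L_n(\hat{\mathbb G}_n)\leq T_n^*+4\lambda_n\|X_n\|_\infty.
\end{equation}

Now suppose $T_n^*<T_n$. Since $T_n^*\geq0$, results \eqref{eq:TL}, \eqref{eq:sandwich}, and Lemma \ref{lm:vertex} give
$$0<(1-\epsilon_n)T_n\leq L(Y_n)=0\vee h(X_n).$$
Hence $\mathcal I_+\neq\emptyset$, $h(X_n)>0$, and $T_n\leq h(X_n)/(1-\epsilon_n)$. Using Lemma \ref{lm:vertex}, \eqref{eq:sandwich}, and \eqref{eq:bootlower}, we obtain
$$h(X_n^*)\leq L(\hat{\mathbb G}_n)\leq(1+\epsilon_n)(T_n+4\lambda_n\|X_n\|_\infty)\leq\frac{1+\epsilon_n}{1-\epsilon_n}h(X_n)+6\lambda_n\|X_n\|_\infty.$$
The claim follows from $(1+\epsilon_n)/(1-\epsilon_n)\leq1+4\epsilon_n$ and $0<h(X_n)\leq\|X_n\|_\infty$.
\end{proof}

\begin{lemma}\label{lm:density}
Let Assumptions \ref{as:omega}--\ref{as:range} hold, $P\in\mathbf P_0$, and $\mathcal I_+\neq\emptyset$. Then $P(a\leq h(G)\leq b)\leq\kappa(P)(b-a)$ for all $a\leq b$.
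\end{lemma}

\begin{proof}
Let $\mathcal N\sim N(0,I_{2p})$, $H(x)\equiv h(\Lambda^{1/2}x)$, and $H_0(x)\equiv0\vee h_0(\Lambda^{1/2}x)$, so that $H(\mathcal N)$ has the law of $h(G)$. Outside finitely many hyperplanes, $\nabla H(x)=\Lambda^{1/2}u_k$ for some $k\in\mathcal I_+$. At such points $\|\nabla H(x)\|_2\geq\underline\sigma$ and $\ip{x}{\nabla H(x)}\leq H_0(x)$.

Let $g$ be a distribution function with a continuous, compactly supported density $g'$. On any line parallel to the $l$th axis, $H$ is convex with finitely many affine pieces. On that line the bounded function $g(H)\partial_lH$ has derivative $g'(H)(\partial_lH)^2$ between the kinks and non-negative jumps at them. Integrating by parts against the normal density and discarding the jumps gives
$$E[g'(H)(\partial_lH)^2]\leq E[\mathcal N_l\,g(H)\,\partial_lH],$$
with all functions evaluated at $\mathcal N$. Summing over $l$ and using $0\leq g\leq1$, we find
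$$\underline\sigma^2E[g'(H)]\leq E[g(H)\ip{\mathcal N}{\nabla H}]\leq E[H_0].$$
For any $c>b-a$ we may choose $g'\geq1/c$ on $[a,b]$. It follows that $P(a\leq H\leq b)\leq(b-a)E[H_0]/\underline\sigma^2$.

Finally, $\mathbb G\in\mathcal R$ almost surely, so $\rm m$ is a median of $H_0(\mathcal N)$ by Lemma \ref{lm:vertex}. A median minimizes the mean absolute deviation, and $H_0$ is $\bar\sigma$-Lipschitz for $\|\cdot\|_2$. Hence (F3) gives $E[H_0]-{\rm m}\leq E|H_0-{\rm m}|\leq E|H_0-E[H_0]|\leq\bar\sigma$.
\end{proof}

\begin{lemma}\label{lm:lindeberg}
Let $U_1,\ldots,U_n\in\re^D$ be independent and centered, with $B\equiv\sum_iE\|U_i\|_\infty^3<\infty$. Let $U^\circ$ be centered Gaussian with the covariance matrix of $\sum_iU_i$. For every 1-Lipschitz $f:\re^D\to\re$,
$$\Big|Ef\Big(\sum_{i=1}^nU_i\Big)-Ef(U^\circ)\Big|\lesssim(D\ell_D^5B)^{1/3},$$
where the implicit constant is universal.
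\end{lemma}

\begin{proof}
We may assume $B>0$. Write $U^\circ=\sum_iU_i^\circ$, where the $U_i^\circ$ are centered Gaussian vectors with the covariances of the $U_i$, independent of each other and of the $U_i$. By (F2) and Jensen's inequality, $E\|U_i^\circ\|_\infty^3\lesssim\ell_D^3E\|U_i\|_\infty^3$.

For $\tau>0$ and $\mathcal N\sim N(0,I_D)$, put $\tilde f(x)\equiv Ef(x+\tau\mathcal N)$. Then $|\tilde f-f|\lesssim\tau\ell_D$ by (F2). Differentiating the normal density twice gives
$$y'\nabla^2\tilde f(x)y=\tau^{-2}E\big[f(x+\tau\mathcal N)(\ip{y}{\mathcal N}^2-\|y\|_2^2)\big].$$
As a function of $x$, this is Lipschitz with constant $2\|y\|_2^2/\tau^2\leq2D\|y\|_\infty^2/\tau^2$. The second-order Taylor expansion of $\tilde f(x+y)$ around $x$ therefore has remainder at most $D\|y\|_\infty^3/\tau^2$ in absolute value.

Replace $U_i$ by $U_i^\circ$ one index at a time, expanding $\tilde f$ around the sum of the other $n-1$ vectors. By independence and the equality of the first two moments, only the remainders contribute to the change in expectation. The difference in the lemma is thus at most a constant times $\tau\ell_D+D\ell_D^3B/\tau^2$. Take $\tau^3=D\ell_D^2B$.
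\end{proof}

\begin{lemma}\label{lm:boot}
Let Assumptions \ref{as:omega}--\ref{as:boot} hold, and let $f_n:\re^{2p}\to[0,1]$ be non-random and $\delta_n^{-1}$-Lipschitz, where $\rho_n/\delta_n\to0$. Along any sequence $P_n\in\mathbf P$, $E^*f_n(S_n^*)-Ef_n(G)\to0$ in mean square.
\end{lemma}

\begin{proof}
Put $\bar f\equiv f_n-Ef_n(G)$ and $Q(x,y)\equiv\bar f(x)\bar f(y)$. The function $Q$ is bounded by one in absolute value and is $2\delta_n^{-1}$-Lipschitz on $\re^{4p}$. Let $\tilde w$ be a copy of $w$, independent of $w$ and of the data. Given the data, the two weighted sums are i.i.d., so
\begin{equation}\label{eq:two}
E\big[(E^*\bar f(S_n^*))^2\big]=EQ\Big(\sum_{i=1}^nw_i\varphi_i,\ \sum_{i=1}^n\tilde w_i\varphi_i\Big).
\end{equation}

Now condition on $(w,\tilde w)$. The vectors $U_i=(w_i\varphi_i,\tilde w_i\varphi_i)$ are independent and centered. Their sum has covariance $\Gamma\otimes\Lambda$, where $\Gamma$ is the $2\times2$ Gram matrix of $w$ and $\tilde w$. Lemma \ref{lm:lindeberg} applies with
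$$B\leq M_n^3\sum_{i=1}^n(|w_i|^3+|\tilde w_i|^3),\qquad U^\circ=(\Gamma^{1/2}\otimes I_{2p})\mathbf G,$$
where $\mathbf G$ stacks two independent copies of $G$ and is independent of the weights. Since $E|W_{1,n}-\bar W_n|^3\leq8E|W_{1,n}|^3$, we have $E[B]\lesssim M_n^3/\sqrt n$. By Jensen's inequality, \eqref{eq:two} therefore differs from $EQ(U^\circ)$ by $O(\rho_n/\delta_n)$.

Next, $EQ(\mathbf G)=(E\bar f(G))^2=0$ and $E\|\mathbf G\|_\infty\lesssim\ell_p$. Also $\|\Gamma^{1/2}-I_2\|_{o,2}\leq\|\Gamma-I_2\|_{o,2}$, because $|\sqrt z-1|\leq|z-1|$ for $z\geq0$. Comparing $Q(U^\circ)$ with $Q(\mathbf G)$ given the weights, we obtain
\begin{equation}\label{eq:gram}
|EQ(U^\circ)|\lesssim E\big[1\wedge(\delta_n^{-1}\ell_p\|\Gamma-I_2\|_{o,2})\big].
\end{equation}
The diagonal entries of $\Gamma$ are $1+O_P(n^{-1/2})$ by assumption. The coordinates of $w$ are exchangeable and sum to zero, so $E[ww']=\frac{E\|w\|_2^2}{n-1}(I_n-\mathbf 1\mathbf 1'/n)$. Hence
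$$E\ip{w}{\tilde w}^2=\operatorname{tr}\{(E[ww'])^2\}=\frac{(E\|w\|_2^2)^2}{n-1}\leq\frac{(EW_{1,n}^2)^2}{n-1}.$$
Thus $\|\Gamma-I_2\|_{o,2}=O_P(n^{-1/2})$. Since $\ell_p/\sqrt n\lesssim\rho_n=o(\delta_n)$, the right side of \eqref{eq:gram} tends to zero by bounded convergence.
\end{proof}

\begin{remark}
We did not need the distributional approximation in Theorem 4.1 of FSST, but it follows from the same estimates. Suppose Assumptions \ref{as:omega}--\ref{as:range} hold and $r_n\to0$. By the Kantorovich--Rubinstein theorem \citep[Theorem 11.8.2]{Dudley}, the supremum over $f$ of the left side of \eqref{eq:clt} is the minimum of $E\|S_n-G\|_\infty$ over couplings. Take an optimal $G$ on an enlarged probability space and set $\mathbb G=\Omega G$. Then $\mathbb G\sim N(0,\Sigma)$ by Assumption \ref{as:range}(i), and $\Omega^\dagger\mathbb G=G$. With probability tending to one, \eqref{eq:sandwich} and Lemma \ref{lm:vertex} give
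$$|T_n-L(\mathbb G)|\leq2\epsilon_n\|X_n\|_\infty+\|X_n-G\|_\infty.$$
Hence $T_n=L(\mathbb G)+O_P(r_n)$ uniformly in $P\in\mathbf P_0$, which is their statement.
\end{remark}

\end{document}
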